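# Counting and Sampling Sugeno-Optimal Assignments for Tabulated Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When assignments are compared by a Sugeno integral of qualitative utilities, very many of them may tie for the optimum. We ask whether these can be counted, and whether one can be drawn uniformly. Suppose that the capacity is given as a table indexed by the number of agents of each type, or as a maximum of such tables. We show that both problems can be solved up to an error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$, whatever the number and sizes of the types. The proof shows that the Chernoff bound on the number of assignments meeting feasible quotas of satisfied agents is tight up to a fixed power of the table size. For 2-minitive capacities given by their co-Möbius masses, no such algorithms exist unless NP = RP.

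## 1 INTRODUCTION

In an assignment problem with qualitative utilities, $n$ agents grade $n$ tasks on a finite ordered scale $\mathbb L$, and $u_{ij}$ is the grade that agent $i$ gives to task $j$. An assignment is a permutation $x=(x_1,\dots,x_n)$ of the tasks, with utility vector $u(x)=(u_{1x_1},\dots,u_{nx_n})$. Drissi Oudghiri, Perny, Spanjaard and Hachimi [5] proposed to maximize a Sugeno integral $S_v(u(x))$. They proved the problem NP-hard, and gave polynomial algorithms for minitive, maxitive, symmetric and $k$-maxitive capacities $v$ (with $k$ fixed).

This criterion sorts $n!$ assignments into only $|\mathbb L|$ classes, so an agent's task often depends on how ties are broken. A neutral rule gives all optimal assignments the same chance (see [4] for lotteries over optimal solutions in general). The obvious randomization of the threshold method of [5] does not achieve this.

**Example 1** *Let $S_v$ be the median of three grades on the scale $+\succ0\succ-$, and let*

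$$(u_{ij})=\begin{pmatrix}0&+&-\\-&0&-\\-&-&0\end{pmatrix}.$$

*The optimal assignments are $x=(1,2,3)$ and $x'=(2,1,3)$, with utility vectors $(0,0,0)$ and $(+,-,0)$. Neither dominates the other. The threshold method matches two agents to tasks of grade at least $0$ and then completes the matching. There are four such matchings, and three of them lead to $x$.*

In general, if $g$ satisfied agents are required, an assignment satisfying $h$ agents is produced $\binom hg$ times, so the bias can be exponential. We show how to remove it for every capacity given by a table over types of interchangeable agents (Theorem 2). We know of no earlier result of this kind for arbitrary types. The closest works fall into three groups.

– *Counting matchings.* The permanent algorithm of Jerrum, Sinclair and Vigoda [11] handles the case where a prescribed set of agents must be satisfied. A constant number of partition constraints can be imposed on strongly Rayleigh distributions [1]. The recent algorithms for common bases of two matroids [3, 16] count the partial matchings that meet any number of quotas. These are the four objects of Example 1, however, and we need to count the two.

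– *Constrained matchings.* Karzanov [13] determined when a two-coloured complete bipartite graph has a perfect matching with a prescribed number of red edges; see [6] for extensions. Grandoni and Zenklusen [7] use a topological lemma to merge matchings under two budgets, at the price of a few edges. These results concern one solution. Our merging procedure must also preserve the number of solutions, up to a controlled factor.

– *Convex relaxations of counting.* Gurvits [8] bounds a coefficient of a stable polynomial from below by an infimum like that of Theorem 1. Singh and Vishnoi [17] relate counting to entropy maximization. We use the same duality, but no stability property.

Section 2 introduces tabulated capacities. Section 3 proves the counting inequality, and Section 4 derives the algorithms. Section 5 shows that they do not extend to all succinctly described capacities.

## 2 THE SUGENO INTEGRAL AND TABULATED CAPACITIES

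Let $\bot$ and $\top$ be the extreme grades, and write $\vee$ and $\wedge$ for max and min.

**Definition 1** *A capacity is a nondecreasing map $v:2^{[n]}\to\mathbb L$ with $v(\emptyset)=\bot$ and $v([n])=\top$. Its Sugeno integral [19] is*

$$S_v(y)=\bigvee_{\emptyset\ne A\subseteq[n]}\Big(v(A)\wedge\bigwedge_{i\in A}y_i\Big).$$

By monotonicity of $v$,

$$S_v(y)\succeq\lambda\iff v(\{i:y_i\succeq\lambda\})\succeq\lambda.\tag{1}$$

**Definition 2** *A table consists of a partition of the agents into nonempty types $N_1,\dots,N_p$, of sizes $n_1\ge\dots\ge n_p$, and a nondecreasing map $\tau:\prod_a\{0,\dots,n_a\}\to\mathbb L$, listed entry by entry. Its size is $T=\prod_a(n_a+1)$. It represents the set function*

$$A\mapsto\tau(|A\cap N_1|,\dots,|A\cap N_p|).$$

*A capacity is tabulated if it is given as the maximum of a list of tables, each with its own partition.*

A single table describes a $p$-symmetric capacity [15]. Every capacity can be tabulated, possibly at exponential length. All the polynomial cases of [5] have short tabulations:

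– A symmetric capacity, which yields the ordered weighted minimum and maximum, is one table of size $n+1$.

– If $v(A)=\bigvee_{B\subseteq A}m(B)$, each ordinal Möbius mass $m(B)\ne\bot$ gives a table with at most two types, $B$ and its complement. A $k$-maxitive capacity has $O(n^k)$ such masses. A maxitive or minitive capacity has at most $n$, carried by singletons or by nested sets respectively.

Fix a grade $\lambda$ and a partition into types. Call a pair $(i,j)$ *good* if $u_{ij}\succeq\lambda$, and *bad* otherwise. Let $h_a(x)$ be the number of agents of type $a$ whose pair in $x$ is good. A *quota* is a vector $g\in\mathbb Z_{\ge0}^p$. It is *feasible* if some assignment satisfies $h(x)\ge g$, which can be tested by a maximum flow computation.

We also allow *activities* $\omega_{ij}\ge1$, subject to $\omega_{ij}=1$ on bad pairs. The *weight* of $x$ is $\omega(x)=\prod_i\omega_{ix_i}$. Plain counting is the case $\omega\equiv1$.

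## 3 A COUNTING INEQUALITY

For a quota $g$ and $\theta\in\mathbb R^p_{\ge0}$, put

$$F=\sum_{x:\,h(x)\ge g}\omega(x),\qquad \Phi(\theta)=\ln\sum_x\omega(x)\,e^{\theta\cdot(h(x)-g)}.$$

The Chernoff bound $F\le e^{\Phi(\theta)}$ is immediate. This section proves a converse.

**Theorem 1** *For any good pairs, types and activities as above, and any feasible quota $g$,*

$$F\ \le\ \inf_{\theta\ge0}e^{\Phi(\theta)}\ \le\ T^{680}F .$$

The exponent has not been optimized, but a power of $T$ cannot be avoided.

**Example 2** *Let all $n_a$ be even, $g_a=n_a/2$ and $\omega\equiv1$, and let the same $n/2$ tasks be good for everyone. A uniformly random assignment has $\mathbb E\,h=g$, so the infimum is $n!$ by Jensen's inequality. Hence*

$$\frac{\inf e^\Phi}{F}=\frac{\binom n{n/2}}{\prod_a\binom{n_a}{n_a/2}}\ \ge\ \frac{\sqrt T}{n+1}.$$

The Chernoff bound gives the growth rate of the number of long lists of assignments that meet the quota on average. We repeatedly split such a list into two halves that both meet it on average, by cutting alternating cycles at bad pairs. The loss is governed by the information needed to describe the cuts. Ordinary necklace splitting [2] may place every cut in the largest type, which would cost $n^{O(p)}$. We therefore need a splitting lemma that makes few cuts in large types.

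### 3.1 Splitting with unequal costs

We use the Hobby–Rice theorem [9]: for any $d$ integrable real functions on an interval, there is a $\pm1$-valued function with at most $d$ sign changes that is orthogonal to all of them. The first lemma is a variant of a theorem of Stromquist and Woodall [18], proved by the binary rounding of [14].

**Lemma 1** *Let $z$ and $f$ be step functions on a bounded interval, with values in $\mathbb R^d$ and $[0,1]$ respectively. If $f$ has at most $r$ jumps, there is a $\{0,1\}$-valued function $\chi$ with at most $r+2d$ jumps such that $\int\chi z=\int fz$.*

**Proof** Let $V(f)\le r$ be the sum of the absolute values of the jumps of $f$. Suppose first that all values of $f$ are multiples of $2^{-k}$, with $k\ge1$. Let $O$ be the set where they are odd multiples. Apply the Hobby–Rice theorem to $z\mathbf 1_O$, obtaining a sign function $s$, and put

$$f^\pm=f\pm2^{-k}s\mathbf 1_O.$$

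The values of $f^\pm$ are multiples of $2^{1-k}$ in $[0,1]$, and $\int f^\pm z=\int fz$.

At a point where $f$ jumps by $\alpha$ and $2^{-k}s\mathbf 1_O$ jumps by $\beta$, the mean of $|\alpha+\beta|$ and $|\alpha-\beta|$ is $\max(|\alpha|,|\beta|)$. If $s$ does not change sign there, then either $\beta=0$, or $\mathbf 1_O$ jumps and $|\beta|=2^{-k}\le|\alpha|$. At the at most $d$ other points, $|\beta|\le2^{1-k}$. So one of $f^\pm$ satisfies $V(f^\pm)\le V(f)+d\,2^{1-k}$.

Repeating this for $k-1,\dots,1$ gives a $\{0,1\}$-valued $\chi$ with $V(\chi)\le r+2d$. For general $f$, approximate its values by dyadic numbers and pass to a limit. This is possible because the $\{0,1\}$-valued functions with at most $r+2d$ jumps form a compact subset of $L^1$. ■

**Definition 3** *A chain is a sequence of segments $0,\dots,M$, in which segments $e-1$ and $e$ are separated by gate $e$. Each gate has a label and a sign. For $f\in[0,1]^{\{0,\dots,M\}}$, the balance of label $a$ is*

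$$B_a(f)=\sum_{e\text{ positive, of label }a}f_{e-1}\ -\sum_{e\text{ negative, of label }a}f_e .$$

*We say that $f$ cuts gate $e$ if $f_{e-1}\ne f_e$.*

**Lemma 2** *Let $q\ge1$ and $w_1\ge\dots\ge w_q\ge0$. In a chain, let each gate of label $a\in[q]$ cost $w_a$. Suppose that there are at most $6q$ other gates, called free, which cost nothing. If $f$ has integer balances and cuts only free gates, then some $\{0,1\}$-valued $\chi$ has the same balances and cuts gates of total cost at most $160\sum_aw_a$.*

**Proof** Write $q'=\lfloor q/2\rfloor$. We prove by induction on $q$ that cost $c(q)$ suffices, where

$$c(0)=0,\qquad c(q)=40q\,w_{q'+1}+c(q').$$

Call the labels in $[q']$ and their gates *inner*, and all others *outer*. The outer gates divide the chain into *blocks*, and $f$ is constant on each block.

*Step 1: rounding most blocks.* Represent the blocks by consecutive unit intervals. On each of them, let $z$ be the vector of contributions that the block makes to the balances when its value is $1$. There are at most $7q$ labels, and $f$ has at most $6q$ jumps. Lemma 1 gives a $\{0,1\}$-valued function with at most $20q$ jumps. Give each block the mean value of this function over its interval. The balances are unchanged.

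At most $40q$ outer gates lie at distance less than $1$ from a jump. We pay for all of them, at most $40q\,w_{q'+1}$ in total. Every other outer gate separates two blocks with the same integer value. From now on we modify only blocks with fractional values, so no further outer gate will be cut.

*Step 2: simplifying the fractional blocks.* Form a directed multigraph whose nodes are the outer labels and one new node $*$. Each block is an arc. Its tail is the label of the gate on its left if that gate exists and is negative, and $*$ otherwise. Its head is the label of the gate on its right if that gate exists and is positive, and $*$ otherwise.

Regard the block values as a flow. The net inflow at an outer label is its balance. Since net inflows sum to zero, all of them are integers.

Let $G$ be the subgraph formed by the fractional arcs. If its space of circulations has dimension greater than $q'$, some nonzero circulation also preserves the $q'$ inner balances. Add a multiple of it until another arc reaches $0$ or $1$. By repetition we may assume that the dimension is at most $q'$.

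Net inflows within $G$ are integers, so no node has degree one. If $G$ has no arcs we are done, and this is always so when $q'=0$. Otherwise, ignoring directions, the arcs of $G$ can be partitioned into at most $3q'$ trails whose internal nodes have degree two in $G$. Indeed, a component that is a cycle is one trail. In any other component, suppressing the nodes of degree two leaves minimum degree at least three, and hence at most three times as many arcs as independent cycles.

*Step 3: forming a smaller chain.* Traverse each trail and *reverse* every block that is traversed backwards. This means reversing the order of its segments, changing the signs of its inner gates, exchanging its head and tail, and replacing each segment value $t$ by $1-t$.

Under reversal, a contribution $+t$ becomes $-(1-t)$, and a contribution $-t$ becomes $1-t$. So reversal shifts each balance by an integer that does not depend on the segment values. It also preserves the set of inner gates that are cut. After the reversals, consecutive blocks of a trail have equal values, because these lie in $(0,1)$ and differ by an integer.

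Glue the blocks of each trail by identifying the last segment of each block with the first segment of the next. Put a free negative gate before the trail and a free positive gate after it, labelled by its initial and final nodes. Concatenate the trails, with dummy segments between them and at both ends. The dummy segments contribute to no balance.

The new chain has at most $6q'$ free gates and integer balances, and only free gates are cut. By induction it can be rounded at cost $c(q')$. Transfer this rounding back to the blocks of $G$, undoing the reversals. The balances of inner labels and of ends of trails are preserved by induction. Those of internal nodes of trails are preserved because identified segments receive the same value. This completes the induction.

Finally, $c(q)$ is linear in $w$, so it suffices to bound it for $w=(1,\dots,1,0,\dots,0)$ with $b$ ones. Then $c(q)/40$ is the sum of those terms of $q,\lfloor q/2\rfloor,\lfloor q/4\rfloor,\dots$ that are less than $2b$. This sum is less than $4b$. ■

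### 3.2 Halving a list of assignments

The weight of a list of assignments is the product of their weights. Let $F_R$ be the total weight of the lists $(x^1,\dots,x^R)$ with $\sum_kh(x^k)\ge Rg$, so that $F_1=F$. Put $T_R=\prod_a(1+Rn_a)$.

**Proposition 1** *For every $R\ge1$, we have $F_{2R}\le T_R^{340}F_R^2$.*

**Proof** View a list of length $R$ as one assignment in the disjoint union of $R$ copies of the instance. Type $a$ then has $Rn_a$ agents, and we give each of them the cost $w_a=\log_2(1+Rn_a)$. A list counted by $F_{2R}$ is a pair $(x,y)$ of such assignments with $h(x)+h(y)\ge2Rg$.

We map $(x,y)$ to a pair $(x'',y'')$ of at least the same weight, with $h(x'')\ge Rg$ and $h(y'')\ge Rg$. We then bound the number of preimages.

*The chain.* The union of $x$ and $y$ is a multigraph made of alternating cycles, possibly of length two. The *successor* of agent $i$ is the agent $i'$ with $y_{i'}=x_i$, and we say that this task lies between them.

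Call $i$ *positive* if $(i,y_i)$ is good and $(i,x_i)$ is bad, and *negative* in the opposite case. Such an agent has exactly one *bad task* on its cycle. It lies just after a positive agent and just before a negative one. If a type has an odd number of signed agents, disregard one of them. The remaining signed agents are *active*.

In each cycle that has active agents, choose one of least cost as its *anchor*. List all agents cycle by cycle, ordering the cycles by their least agents. List each cycle in successor order, so that the bad task of its anchor, if any, lies between its last and first agents.

Insert a positive gate immediately after each active positive agent, and a negative gate immediately before each active negative agent. Label each gate by the type of its agent. This defines a chain, in which some segments may contain no agent.

*Balancing.* Suppose that type $a$ has $P_a$ positive and $Q_a$ negative active agents. The constant $f=1/2$ has the integer balances $(P_a-Q_a)/2$. Apply Lemma 2 with $q=p$ to obtain $\chi$, and let $J$ be the set of agents whose gates are cut. Its total cost satisfies

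$$w(J)\le160\log_2T_R.$$

*Swap* $x_i$ and $y_i$ for every agent $i$ in a segment where $\chi=1$. This gives maps $x',y'$ from agents to tasks, which need not be bijective.

The active agents of type $a$ contribute $Q_a+B_a(\chi)=(P_a+Q_a)/2$ good pairs to $x'$, and the same number to $y'$. Unsigned agents also contribute equally to both. Thus $h_a(x')$ and $h_a(y')$ differ by at most one. Their sum is at least $2Rg_a$, so both are at least $Rg_a$.

*Repair.* A task is a *conflict* if exactly one of the two agents around it was swapped. It is then used twice by one of $x',y'$ and not by the other. Every other task is used once by each. The two kinds of conflict alternate around each cycle. Hence, in each copy, the set $D$ of tasks used twice by $x'$ has the same size as the set $D'$ of tasks used twice by $y'$.

For each conflict we choose an agent whose bad task it is. If the two agents around it are consecutive in the list, a gate between them is cut, and we choose the agent of that gate. Otherwise we choose the anchor. In the latter case the cycle has a second conflict, so it contains an agent of $J$, whose cost is at least that of the anchor. The set $K$ consisting of $J$ and all chosen agents therefore satisfies

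$$w(K)\le2w(J)\le320\log_2T_R.$$

In each copy, let $\psi:D\to D'$ be the increasing bijection. In $x'$, move the agent chosen at $j\in D$ to $\psi(j)$. In $y'$, move the agent chosen at $j\in D'$ to $\psi^{-1}(j)$. The results $x'',y''$ are assignments. Only bad pairs were removed, so neither the numbers of good pairs nor the weight has decreased.

*Decoding.* Record the value $\chi_0$ of the first segment and the set $K$. For each agent of $K$, also record one of $12$ tags, which specifies its sign, whether it belongs to $J$, and whether it was moved in $x'$, in $y'$ or not at all.

From $(x'',y'')$ and the record, the new tasks of the moved agents give $D$ and $D'$ in each copy. These determine $\psi$, hence $x'$ and $y'$, and hence the union of $x$ and $y$. On a cycle that meets $J$, a recorded sign identifies one edge of $x$, and alternation identifies the others. On any other cycle, either all agents were swapped or none was. Which case holds is determined by $\chi_0$ and the parity of the number of agents of $J$ in earlier cycles. So $(x,y)$ is recovered.

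The sum of $2^{-w(K)}$ over all tagged sets is

$$\prod_a\Big(1+\frac{12}{1+Rn_a}\Big)^{Rn_a}\le e^{12p}.$$

There are thus at most $2e^{12p}T_R^{320}$ records. This is at most $T_R^{340}$, because $T_R\ge2^p$ and $e^{12}<2^{18}$. ■

### 3.3 Proof of Theorem 1

Since $g$ is feasible, $F_R\ge1$. Also $F_{R+R'}\ge F_RF_{R'}$, so $\rho=\lim_R\frac1R\ln F_R$ exists by Fekete's lemma. We have $T_{2^k}\le2^{kp}T\le T^{k+1}$. Applying Proposition 1 with $R=1,2,4,\dots$ gives

$$\rho\le\ln F+340\ln T\sum_{k\ge0}\frac{k+1}{2^{k+1}}=\ln F+680\ln T.\tag{2}$$

For a probability distribution $\mu$ on assignments, put $H(\mu)=\sum_x\mu(x)\ln(\omega(x)/\mu(x))$. We claim that

$$\mathbb E_\mu h\ge g\ \Longrightarrow\ H(\mu)\le\rho.\tag{3}$$

If $\mu$ is rational, let $R$ run through the multiples of its common denominator. Every list containing each $x$ exactly $R\mu(x)$ times is counted by $F_R$. By Stirling's formula, these lists have total weight $e^{RH(\mu)+o(R)}$, which gives (3). The general case follows by continuity, since the distributions with $\mathbb E_\mu h\ge g$ form a rational polytope.

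Now define the distributions

$$\mu_\theta(x)=\omega(x)\,e^{\theta\cdot(h(x)-g)-\Phi(\theta)},$$

for which $\nabla\Phi(\theta)=\mathbb E_{\mu_\theta}h-g$. For $\delta>0$, let $\theta$ minimize $\Phi(\theta)+\delta\sum_a\theta_a$ over $\theta\ge0$. A minimizer exists because $\Phi\ge\ln F\ge0$. The optimality conditions are $\mathbb E_{\mu_\theta}h_a-g_a\ge-\delta$, with equality when $\theta_a>0$. Therefore

$$H(\mu_\theta)=\Phi(\theta)-\theta\cdot\nabla\Phi(\theta)\ge\inf\Phi.$$

As $\delta\to0$, these distributions have a limit point $\mu$ with $\mathbb E_\mu h\ge g$ and $H(\mu)\ge\inf\Phi$. Combining this with (2) and (3) proves the theorem. ■

**Remark 1** *For $\omega\equiv1$, inequalities (2) and (3) have a direct reading. If a lottery of entropy $H$ meets a feasible quota in expectation, then at least $e^H/T^{680}$ assignments meet it outright.*

## 4 POLYNOMIAL CASES

Let $X_\lambda=\{x:S_v(u(x))\succeq\lambda\}$. The optimal assignments form the nonempty set $X_\lambda$ with the largest $\lambda$.

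**Theorem 2** *Let the input consist of a scale, a utility matrix, a tabulated capacity, a grade $\lambda$, and positive integer activities equal to $1$ whenever $u_{ij}\prec\lambda$. Emptiness of $X_\lambda$ can be decided in polynomial time. If $X_\lambda\neq\emptyset$, then in randomized time polynomial in the input size and $1/\varepsilon$ one can:*

*(i) estimate the total weight of $X_\lambda$ within a factor $1\pm\varepsilon$, with probability at least $3/4$;*

*(ii) draw an assignment from a distribution within total variation distance $\varepsilon$ of the distribution on $X_\lambda$ proportional to $\omega$.*

*In particular, the optimal assignments can be approximately counted and almost uniformly sampled. The degree of the polynomial does not depend on the number of types.*

We use the theorem of Jerrum, Sinclair and Vigoda [11]. Given a positive rational matrix, one can estimate its permanent within a factor $1\pm\varepsilon$, with failure probability at most $\delta$. One can also draw a permutation with probability proportional to the product of its entries, up to total variation distance $\varepsilon$. Both take time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

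Consider the matrix with entry $\omega_{ij}e^{\theta_a}$ at each good pair with $i\in N_a$, and entry $1$ at each bad pair. Applied to this matrix, the theorem lets us estimate $e^{\Phi(\theta)}$ and sample from $\mu_\theta$, provided that $\theta$ is polynomially bounded. We first show that such $\theta$ suffice.

**Proposition 2** *Let $g$ be feasible, $\Omega=(\max_{i,j}\omega_{ij})^n$ and $\Gamma=1+\lceil\ln(n^2\,n!\,\Omega)\rceil$. The minimum of $\Phi$ on $[0,p\Gamma]^p$ is at most $\inf_{\theta\ge0}\Phi+1$.*

**Proof** Sort the numbers $0,\theta_1,\dots,\theta_p$, and suppose that two consecutive ones differ by $\gamma>\Gamma$. Let $A$ be the set of types above this gap, and write $h_A$ and $g_A$ for sums over $A$.

The sets of agents that can simultaneously receive good tasks are the independent sets of a transversal matroid. Suppose that $h_A(x)<g_A$. Since $g$ is feasible, the satisfied agents of $x$ with types in $A$ can be augmented by one more agent with type in $A$. Extend the resulting independent set as far as possible with the other satisfied agents of $x$. By the augmentation property, at most one of them is lost.

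Hence some assignment $x'$ has $\theta\cdot h(x')\ge\theta\cdot h(x)+\gamma$, and so $\mu_\theta(x)\le\Omega e^{-\gamma}$. It follows that

$$g_A-\mathbb E_{\mu_\theta}h_A\le n\,n!\,\Omega\,e^{-\gamma}.$$

The left side is the rate at which $\Phi$ increases when all $\theta_a$ with $a\in A$ are lowered together. By integration, shrinking the gap to $\Gamma$ increases $\Phi$ by at most $n\,n!\,\Omega e^{-\Gamma}\le1/n$. The other gaps are unchanged, and there are at most $p\le n$ gaps. ■

**Proof of Theorem 2** By (1) and monotonicity, $X_\lambda$ is the union of the sets $\{x:h(x)\ge g\}$, over all tables and all their entries $g$ with $\tau(g)\succeq\lambda$. The number of these sets is at most the input size. Discarding the infeasible ones decides emptiness. We first treat one remaining set.

*Finding $\theta$.* The function $\Phi$ is convex, and the box of Proposition 2 has diameter at most $\Delta=p^2\Gamma$. At any point of the box, averaging $h(x)-g$ over polynomially many samples gives a vector of norm at most $n$. With high probability, this vector is within $1/\Delta$ of $\nabla\Phi$.

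Run $n^2\Delta^2$ steps of projected gradient descent with these estimates $d^s$ and step size $n^{-2}$. Let $\theta^*$ minimize $\Phi$ on the box. The iterates satisfy

$$d^s\cdot(\theta^s-\theta^*)\le\frac{n^2}2\big(\|\theta^s-\theta^*\|^2-\|\theta^{s+1}-\theta^*\|^2\big)+\frac12 .$$

The left side therefore averages at most $1$, and replacing $d^s$ by the true gradient adds at most $1$. By convexity and Proposition 2, the mean $\theta$ of the iterates satisfies $\Phi(\theta)\le\inf\Phi+3$.

*Rejection.* Draw $x$ from $\mu_\theta$. Reject it unless $h(x)\ge g$, and in that case accept it with probability $e^{-\theta\cdot(h(x)-g)}$. Each $x$ that meets the quota is output with probability $\omega(x)e^{-\Phi(\theta)}$. By Theorem 1, the acceptance probability is

$$Fe^{-\Phi(\theta)}\ge e^{-3}T^{-680}.$$

Polynomially many trials thus produce a sample and estimate this probability with small relative error. Multiplying by an estimate of $e^{\Phi(\theta)}$ gives an estimate of $F$.

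*Union.* Following Karp, Luby and Madras [12], choose one of the sets with probability proportional to its estimated weight, and draw $x$ from it. Keep $x$ with probability $1/m(x)$, where $m(x)$ is the number of sets that contain it. The success probability is at least the reciprocal of the number of sets. A kept assignment gives (ii), and the success frequency times the sum of the estimated weights gives (i).

All acceptance probabilities are at least inverse polynomial. It therefore suffices to run the subroutines with inverse polynomial errors and failure probabilities, and to compute exponentials to polynomially many bits. ■

**Remark 2** *Activities make it possible to refine the criterion before drawing lots, which reduces the drowning effect noted in [5]. Fix the scale, and let $\lambda_1\prec\dots\prec\lambda_r$ be the grades above the optimal value. Among the optimal assignments, maximize the number of agents who reach $\lambda_1$, then the number who reach $\lambda_2$, and so on. Put*

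$$b_{ij}=\sum_{k:\,u_{ij}\succeq\lambda_k}(n+1)^{r-k},\qquad\omega_{ij}=\lceil n!/\varepsilon\rceil^{b_{ij}}.$$

*These activities have polynomially many bits. The surviving assignments have equal weights and carry all but a fraction $\varepsilon$ of the weight of the optimal ones. So Theorem 2 samples them almost uniformly as well.*

## 5 COMPLEXITY IN THE GENERAL CASE

Exact counting is #P-hard already for the min operator on two grades, since $|X_\top|$ is then the permanent of a 0–1 matrix [20]. For capacities that are not tabulated, approximation can be hard too, even when an optimal assignment is obvious. Recall from [5] that a 2-minitive capacity is described by co-Möbius masses on sets of at most two agents. In particular, every nonempty minimum of terms $y_i\vee y_{i'}$ with $i\ne i'$ is the Sugeno integral of such a capacity.

**Proposition 3** *Consider 2-minitive capacities given by their co-Möbius masses. Unless NP = RP, no randomized polynomial algorithm counts the optimal assignments within a factor $2$, or samples them within total variation distance $1/4$ of uniform. This holds even if $|\mathbb L|=2$ and $u_{ij}=\top$ exactly when $i=j$.*

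**Proof** We reduce from minimum vertex cover. Take a graph with $m\ge2$ vertices and at least one edge, and let $c<m$ be the minimum size of a cover. Create a class of $m$ agents for each vertex and four further agents, so that $n=m^2+4$. Let $S_v(y)$ be the minimum of $y_i\vee y_{i'}$ over all pairs $i,i'$ in the classes of adjacent vertices.

Call a vertex *fixed* by $x$ if $x_i=i$ throughout its class. An assignment is optimal exactly when its fixed vertices form a cover. The number of optimal assignments therefore lies between $(n-mc)!$ and $2^m(n-mc)!$. Consecutive values of $c$ change this factorial by a factor of at least $5^m>4\cdot2^m$. So an estimate within a factor $2$ determines $c$.

Likewise, at most $2^m(n-m(c+1))!$ assignments fix more than $c$ vertices. This is at most a fraction $(2/5)^m<1/4$ of the number of optimal ones. An almost uniform sample thus reveals a minimum cover with probability at least $1/2$. ■

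## 6 CONCLUSION

Ties between Sugeno-optimal assignments can be broken almost uniformly in polynomial time whenever the capacity is tabulated. This covers every class shown to be polynomial in [5], as well as tables with any number of types. Table 1 summarizes the results.

| Capacity | Representation | Approximate counting and sampling |
|---|---|---|
| minitive, maxitive, symmetric | weight vector | polynomial |
| $k$-maxitive, $k$ fixed | Möbius masses | polynomial |
| $p$-symmetric, any $p$ | one table | polynomial in the table size |
| maximum of tables | list of tables | polynomial in their total size |
| 2-minitive | co-Möbius masses | not polynomial unless NP = RP |

**Table 1:** Complexity of counting and sampling optimal assignments.

The running times proved here are far from practical, and the best exponent in Theorem 1 lies between $1/2$ and $680$. We also leave open the case of a minimum of ordered weighted minima over many disjoint groups, given by their weight vectors. Optimization then reduces to flow problems, but the table may be exponentially large.

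## REFERENCES

[1] Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong, 'Fractionally log-concave and sector-stable polynomials: counting planar matchings and more', in *STOC*, (2021).

[2] N. Alon, 'Splitting necklaces', *Advances in Mathematics*, **63**, 247–253, (1987).

[3] X. Chen and K. Liu, 'An FPRAS for counting common bases of two matroids', arXiv:2610.06724, (2026).

[4] T. Demeulemeester, D. Goossens, B. Hermans, and R. Leus, 'Fair integer programming under dichotomous and cardinal preferences', arXiv:2306.13383, (2023).

[5] S. Drissi Oudghiri, P. Perny, O. Spanjaard, and M. Hachimi, 'Using the Sugeno integral in optimal assignment problems with qualitative utilities', in *ECAI*, (2016).

[6] N. El Maalouly, S. Haslebacher, and L. Wulf, 'On the exact matching problem in dense graphs', arXiv:2401.03924, (2024).

[7] F. Grandoni and R. Zenklusen, 'Optimization with more than one budget', arXiv:1002.2147, (2010).

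[8] L. Gurvits, 'Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all', *Electronic Journal of Combinatorics*, **15**, R66, (2008).

[9] C.R. Hobby and J.R. Rice, 'A moment problem in $L_1$ approximation', *Proceedings of the American Mathematical Society*, **16**, 665–670, (1965).

[10] M. Jerrum and A. Sinclair, 'Approximating the permanent', *SIAM Journal on Computing*, **18**, 1149–1178, (1989). The recovery of two matchings from their union and a short record, used in Proposition 1, follows this work.

[11] M. Jerrum, A. Sinclair, and E. Vigoda, 'A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries', *Journal of the ACM*, **51**, 671–697, (2004).

[12] R.M. Karp, M. Luby, and N. Madras, 'Monte-Carlo approximation algorithms for enumeration problems', *Journal of Algorithms*, **10**, 429–448, (1989).

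[13] A.V. Karzanov, 'Maximum matching of given weight in complete and complete bipartite graphs', *Cybernetics*, **23**, 8–13, (1987).

[14] L. Lovász, J. Spencer, and K. Vesztergombi, 'Discrepancy of set-systems and matrices', *European Journal of Combinatorics*, **7**, 151–160, (1986).

[15] P. Miranda, M. Grabisch, and P. Gil, '$p$-symmetric fuzzy measures', *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, **10** (suppl.), 105–123, (2002).

[16] OpenAI, 'Approximate counting of common bases of two matroids', preprint, github.com/openai/math, (2026).

[17] M. Singh and N.K. Vishnoi, 'Entropy, optimization and counting', in *STOC*, (2014).

[18] W. Stromquist and D.R. Woodall, 'Sets on which several measures agree', *Journal of Mathematical Analysis and Applications*, **108**, 241–248, (1985).

[19] M. Sugeno, *Theory of fuzzy integrals and its applications*, Ph.D. dissertation, Tokyo Institute of Technology, 1974.

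[20] L.G. Valiant, 'The complexity of computing the permanent', *Theoretical Computer Science*, **8**, 189–201, (1979).
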